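# A Deterministic Multigrid Method of Nearly Linear Cost for Balanced Convex Variational Problems without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integral functionals in dimension $d\ge2$ that are convex in $(u,\nabla u)$ but may be arbitrarily degenerate, anisotropic and discontinuous in the space variable. In place of ellipticity we assume that the integrand is *balanced*: roughly, its linearization error in one direction controls that in the opposite direction. Examples are semidefinite quadratic forms and powers $|A(x)\xi+b(x)|^r$, $r\ge2$, with bounded measurable coefficients, and uniformly analytic convex integrands such as that of the minimal surface problem. For these examples, suppose that a minimizer lies in $W^{1,\infty}\cap H^{1+s}$ with $0<s<d$. On $n$ elements of width $h$ and degree at least $s$, a deterministic multigrid method then reaches the a priori energy error $O(h^{2s})$ in $n(\log n)^{O(1)}$ real arithmetic operations and element evaluations. The main tool is a nonlinear coarse model of logarithmic size per cell whose form survives coarsening. We also show that the same result for some $s>d$ would improve the conjugate gradient bound for general stencil systems by a power of the condition number.

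**Key words.** multigrid, convex optimization, degenerate variational problems, coarse models, complexity

## 1. Introduction

Many large optimization problems are discretizations of

$$\min_{u\in U}\ F(u)=\int_\Omega L(x,Du(x))\,dx,\qquad Du=(u,\nabla u),\tag{1.1}$$

where $L(x,\cdot)$ is convex. Suppose that $L(x,\cdot)$ has a Lipschitz gradient and that a minimizer belongs to $H^{1+s}$. Then finite elements of degree at least $s$, on $n\asymp h^{-d}$ cells, contain a function with energy error $O(h^{2s})$. This estimate needs no ellipticity. We ask whether such a function can also be *computed* at multigrid cost without ellipticity.

Nash [14] introduced multigrid optimization with first-order coherent coarse models. Wen and Goldfarb [21] proved that a line search version converges for general convex objectives. Their estimate for that case involves a power of the gradient norm that doubles with each level, and it gives no bound on the work comparable to $n$. The mesh-independent linear rates of Tai and Xu [19] and of Chen, Hu and Wise [5] rest on strong convexity in the energy norm. Tsipinakis and Voigt [20] show that multilevel Newton methods can retain the $O(k^{-2})$ rate of the single-level method on convex problems. Loisel's multigrid barrier method [13] takes polylogarithmically many Newton steps under smoothness and reverse Hölder hypotheses on the central path, and its operation count presupposes a nearly linear solver for the Newton systems. Even for linear problems, the failure of standard coarse grid corrections without ellipticity is a classical difficulty [4, 22].

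General purpose methods give the following benchmarks. The standard bound for the accelerated gradient method [16] in the $H^1$ metric is $O(h^{-s})$ iterations, or $n^{1+s/d}$ operations. Accelerated variance-reduced methods [2] need about $n+\sqrt{n/\epsilon}$ element gradients for accuracy $\epsilon$, even when all other parameters are of order one. This is nearly linear only down to $\epsilon\approx1/n$, that is, for $s\le d/2$. Paing and Jacot [17] show that optimization can cost no more than one accurate gradient, in a model where accuracy is more expensive than in Monte Carlo sampling.

In this paper we obtain nearly linear cost, deterministically, for all $s<d$. The attainable energy error is therefore $n^{-\alpha}$ for any $\alpha<2$. We assume that the minimizer is Lipschitz and that the integrand is balanced in the sense of Definition 2.2. The work is $\beta n$ times a polylogarithmic factor, where $\beta$ measures the imbalance (Theorem 4.4). For the integrands named in the abstract, $\beta$ is polylogarithmic. For convex integrands with bounded derivatives of every order at least two, the work is $O(n^{1+\sigma})$ for each $\sigma>0$ (Corollary 4.5). For example, take quadratic elements in three dimensions, a minimizer in $H^3$, and a quadratic integrand with arbitrary bounded semidefinite coefficients. The two benchmarks are $n^{5/3}$ and $n^{7/6}$, while our bound is $n(\log n)^{O(1)}$. Our bound is not nearly linear for integrands whose Hessian jumps to a singular matrix, such as Huber's function.

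Several ingredients are borrowed. We use Griebel's multilevel generating system [8], the accelerated proximal point method [11, 12], and a recursion of the algebraic multilevel type [3]. Our regularization is a form of artificial viscosity [4]. Iterative refinement with crude models of the linearization error, and approximation at dyadic scales, occur in work on regression and graph diffusion [1, 6, 15]. Of these, [6] is closest in spirit, since it compresses univariate convex functions inside an accelerated recursion. Balance is related to the approximate symmetry of sections in Monge–Ampère theory [10]. The new ingredients are the coarse model of Lemma 3.2 and its combination with a level-dependent regularization.

Section 2 sets up the hierarchy and the class of integrands. Section 3 constructs the coarse models and the algorithm, and section 4 analyzes it. Section 5 examines the roles of balance and of the restriction $s<d$.

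We use the following notation. The linearization error of a differentiable function is

$$\Delta_\varphi(\xi;\zeta)=\varphi(\xi+\zeta)-\varphi(\xi)-\langle\nabla\varphi(\xi),\zeta\rangle .$$

Levels are indexed by $\ell=0,\dots,N$, and $h=2^{-N}$. Unless stated otherwise, constants $C,C_i$ depend only on the mesh family, the finite element type, and the exponents $\gamma$ and $s$. An *operation* is an arithmetic operation, comparison or square root on real numbers, or one evaluation of an element function and its gradient.

## 2. Multigrid Hierarchies and Balanced Integrands

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain. Let $U$ be $H^1_0(\Omega;\mathbb R^m)$ or $H^1(\Omega;\mathbb R^m)$. Lipschitz Dirichlet data $u_D$ are handled by passing to the unknown $u-u_D$ and the integrand $L(x,Du_D(x)+\xi)$.

Let $\mathcal T_0,\dots,\mathcal T_N$ be nested, shape regular simplicial meshes with diameters comparable to $2^{-\ell}$, each cell having $2^d$ children. Put $n=\#\mathcal T_N\ge2^{dN}$. Let $\mathcal P$ be the space of $\mathbb R^m$-valued polynomials of degree at most $k\ge1$, and let $V_\ell\subset U$ be the corresponding Lagrange space on $\mathcal T_\ell$. Write $\|q\|_T^2=\int_T|Dq|^2$. There is $C_1\ge1$ such that, on every cell of every level,

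$$\sup_T|Dq|^2\le C_1|T|^{-1}\|q\|_T^2,\qquad q\in\mathcal P.\tag{2.1}$$

The discrete objective is

$$f(u)=\sum_{T\in\mathcal T_N}\varphi_T(u|_T),\qquad \varphi_T(q)=\int_TL(x,Dq)\,d\omega_T,\tag{2.2}$$

where $\omega_T$ is any positive measure on $T$ of mass $|T|$. This covers quadrature rules with positive weights. Lebesgue measure gives $f=F$.

Fix $\gamma\in(0,2d)$. We represent a function by one nodal vector $z_\ell$ per level. With $b_{\ell,a}$ the nodal basis of $V_\ell$, set

$$Ez=\sum_{\ell=0}^N2^{-\ell}\sum_az_{\ell,a}b_{\ell,a},\qquad \|z\|^2=\sum_{\ell=0}^N2^{(\gamma-d)\ell}|z_\ell|^2 .$$

Gradients with respect to $z$ refer to the inner product of this norm. Let $Z^\ell$ be the subspace supported on levels at most $\ell$, so that $Z^\ell=\{0\}$ for $\ell<0$.

Let $Q_\ell:U\to V_\ell$ be the Scott–Zhang projection [18]. It is uniformly bounded in $W^{1,\infty}$, and for $0\le s\le k$ it satisfies

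$$\begin{aligned}\|v-Q_\ell v\|_{L^\infty}&\le C2^{-\ell}\|v\|_{W^{1,\infty}},\\ 2^\ell\|v-Q_\ell v\|_{L^2}+\|v-Q_\ell v\|_\Omega&\le C2^{-s\ell}\|v\|_{H^{1+s}}.\end{aligned}\tag{2.3}$$

The fractional cases follow by interpolation.

**LEMMA 2.1.**

1. *$\sup_\Omega|DEz|\le C(N+1)|z|_\infty$.*
2. *If $z\perp Z^\ell$ for an integer $\ell$, then $\|Ez\|_\Omega^2\le C_22^{-\gamma\ell}\|z\|^2$.*
3. *Let $v\in U\cap W^{1,\infty}\cap H^{1+s}$, with $0\le s\le k$ and $2s<\gamma$. There is $z^v$ with $Ez^v=Q_Nv$, $|z^v|_\infty\le C_3\|v\|_{W^{1,\infty}}$ and $\|z^v\|^2\le Ch^{2s-\gamma}\|v\|^2_{H^{1+s}}$.*

*Proof.* Let $u_i$ be the level $i$ term of $Ez$. Then $\sup|Du_i|\le C|z_i|_\infty$ and $\|u_i\|_\Omega\le C2^{-di/2}|z_i|$. The first bound gives part 1. The second gives part 2, by the Cauchy–Schwarz inequality and $\sum_{i>\ell}2^{-\gamma i}\le C2^{-\gamma\ell}$.

For part 3, take $u_i=(Q_i-Q_{i-1})v$ with $Q_{-1}=0$. By (2.3), $|z^v_i|_\infty\le2^i\|u_i\|_{L^\infty}\le C_3\|v\|_{W^{1,\infty}}$, and

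$$|z^v_i|^2\le C2^{(d+2)i}\|u_i\|_{L^2}^2\le C2^{(d-2s)i}\|v\|_{H^{1+s}}^2 .$$

Multiply by $2^{(\gamma-d)i}$ and sum. ∎

Let $R$ be a given bound on the $W^{1,\infty}$ norm of the functions with which we wish to compete. Define

$$B=\{z\in Z^N:|z|_\infty\le C_3R\},\qquad \varrho=C_4(N+1)R,\qquad r_T=\varrho\,(|T|/C_1)^{1/2}.$$

By Lemma 2.1 we can fix $C_4$ so that, for all $z\in2B$ and all cells $T$ of all levels,

$$\sup_\Omega|DEz|\le\varrho/\sqrt{C_1},\qquad \|Ez\|_T\le r_T.\tag{2.4}$$

**DEFINITION 2.2.** *Let $\beta\ge1$, $\varepsilon\ge0$ and $0<\varrho\le\infty$. A convex $C^1$ function $\varphi$ is $(\beta,\varepsilon,\varrho)$-balanced if*

$$\Delta_\varphi(\xi;t\zeta)\le\beta t^2\big(\Delta_\varphi(\xi;\zeta)+\varepsilon\big)\qquad\text{for }|\xi|,|\zeta|\le\varrho,\ \ |t|\le1/\beta .$$

Negative values of $t$ are included, and no lower bound on the curvature is imposed. The property persists when $\beta$ is increased. It passes to sums, with the largest $\beta$ and the sum of the $\varepsilon$'s. A $(\beta,0,\infty)$-balanced function remains so after multiplication by a positive number or composition with any affine map, singular or not.

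**ASSUMPTION 2.3.** *For each $x$, the function $L(x,\cdot)$ is $(\beta,\varepsilon,\varrho)$-balanced, and its gradient is $\Lambda$-Lipschitz on $\{|\xi|\le2\varrho\}$. The function $L$ is measurable, $f(0)$ is finite, $\sum_T\int_T|\nabla_\xi L(x,0)|\,d\omega_T\le\Lambda\varrho$, and $0<\varepsilon\le\Lambda\varrho^2$.*

The last two inequalities can be arranged by enlarging $\Lambda$. The next two lemmas supply examples. The first also enters the construction of the coarse models.

**LEMMA 2.4.** *Let $M\ge2$. The functions $|\xi|^M$ and $X(\xi)=\chi(|\xi|)$, where*

$$\chi(r)=r^M\quad(r\le1),\qquad \chi(r)=1+\tfrac M2(r^2-1)\quad(r\ge1),$$

*are $(64M^2,0,\infty)$-balanced. Moreover, $\chi(r)\le Mr^2/2$, and $\nabla X$ is $M^2$-Lipschitz.*

*Proof.* Call either function $\varphi$. Put $a(r)=Mr^{M-2}$ in the first case and $a(r)=M\min(r,1)^{M-2}$ in the second. The function $\varphi$ is $C^1$, and off the unit sphere

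$$a(|\xi|)I\preceq\nabla^2\varphi(\xi)\preceq Ma(|\xi|)I .$$

This gives the Lipschitz bound, and the bound on $\chi$ is immediate. Also, $a$ is nondecreasing and $a(\lambda r)\ge\lambda^Ma(r)$ for $0\le\lambda\le1$.

Let $|t|\le1/(64M^2)$ and $b=|\xi|+|\zeta|/(64M^2)$. Then

$$\Delta_\varphi(\xi;t\zeta)\le\tfrac M2a(b)t^2|\zeta|^2,\qquad \Delta_\varphi(\xi;\zeta)\ge|\zeta|^2\int_0^1(1-\sigma)a(|\xi+\sigma\zeta|)\,d\sigma .$$

It suffices to show that the integral is at least $a(b)/(128M)$.

If $|\zeta|\ge8|\xi|$, then $|\xi+\sigma\zeta|\ge|\zeta|/4\ge b$ for $\sigma\in[3/8,1/2]$, so the integral is at least $a(b)/16$.

Otherwise, $|\xi+\sigma\zeta|\ge(1-\frac1{4M})|\xi|\ge(1-\frac1{2M})b$ for $0\le\sigma\le1/(32M)$. On this interval $a(|\xi+\sigma\zeta|)\ge a(b)/2$ and $1-\sigma\ge1/2$, which gives the bound. ∎

**LEMMA 2.5.** *Let $\varphi$ be convex and $C^r$, with $r\ge2$, and let $0<t_0\le1$. If $\|\nabla^r\varphi\|\,\varrho^rt_0^{r-1}/r!\le\varepsilon$ on $\{|\xi|\le2\varrho\}$, then $\varphi$ is $(5r^4/t_0,\varepsilon,\varrho)$-balanced.*

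*Proof.* Put $g(t)=\Delta_\varphi(\xi;t\zeta)$ and $Y=g(1)+\varepsilon$. The Taylor polynomial $\pi$ of $g$ of degree $r-1$ at $0$ has no constant or linear term, and $|g(t)-\pi(t)|\le\varepsilon t^2/t_0$ for $|t|\le t_0$. Convexity gives $0\le g\le t_0g(1)$ on $[0,t_0]$, so $|\pi|\le t_0Y$ there.

On $[0,t_0]$, Markov's inequality bounds the maximum of the derivative of a polynomial of degree at most $r$ by $2r^2/t_0$ times the maximum of the polynomial. Hence $|\pi^{(i)}(0)|\le(2r^2/t_0)^it_0Y$. For $|t|\le t_0/(2r^2)$, summing the terms with $i\ge2$ gives $|\pi(t)|\le4r^4t^2Y/t_0$. Adding the remainder proves the claim. ∎

## 3. A Multigrid Method for Degenerate Convex Optimization

We first describe the idea. Adding a multiple of $h^\gamma\|z\|^2$ to $f(Ez)$ changes the energy of a function in $H^{1+s}$ by only $O(h^{2s})$. A proximal step raises the weight of this term by a factor of about $2^{\gamma p}$. The $p$ finest blocks of $z$ are then well conditioned whatever $L$ may be, and a direct gradient step treats them. The other blocks are treated recursively. Acceleration needs about $2^{\gamma p/2}$ proximal steps, while the coarse mesh has $2^{dp}$ times fewer cells. This is the origin of the condition $\gamma<2d$.

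For this to work, a coarse cell must be much cheaper to evaluate than the fine cells it contains. Rediscretization can destroy the flat directions of the fine objective, so we compress the fine objective instead.

### 3.1. The coarse model

Let $\nu=\dim\mathcal P\ge2$ and $c=2\nu^{3/2}$. The next lemma is the usual ellipsoidal rounding [9]. We include its short proof.

**LEMMA 3.1.** *Let $\mathcal K=-\mathcal K$ be a compact convex set in $\mathbb R^\nu$, with gauge $g$, given by a separation oracle. Suppose that it lies between the centered balls of radii $r'\le r$. With $O(1+\log(r/r'))$ operations and oracle calls, one finds a matrix $A$ such that $g(q)\le|Aq|\le c\,g(q)$ for all $q$.*

*Proof.* Maintain a centered ellipsoid containing $\mathcal K$, initially the outer ball. In coordinates $y$ where it is the unit ball, test the coordinate unit vectors divided by $2\nu$. If all of them belong to $\mathcal K$, then $\mathcal K$ contains the ball of radius $1/c$, and we take $Aq=cy$.

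Otherwise, separation and symmetry give a unit vector $a$ with $|\langle a,y\rangle|\le1/(2\nu)$ on $\mathcal K$. Thus

$$\mathcal K\subset\{y:(1-\tfrac1{2\nu})|y|^2+2\nu\langle a,y\rangle^2\le1\}.$$

This quadratic form has determinant at least $2$, so the volume drops by a factor of at least $\sqrt2$. That can happen at most $2\nu\log_2(r/r')$ times. ∎

Fix an even integer $M\ge2$, and let $X$ be as in Lemma 2.4. A *model* is a function

$$S(q)=\sum_ic_iX(A_iq)$$

on $\mathcal P$ with at most $M$ terms and $c_i>0$. Every model satisfies $S(0)=0$ and $\nabla S(0)=0$. It is $(\beta_0,0,\infty)$-balanced with $\beta_0=64M^2$. Its value and gradient cost $O(M^2)$ operations.

**LEMMA 3.2.** *Give $\mathcal P$ a Euclidean norm $|\cdot|$. Let $\mathcal D$ be convex and $C^1$ on $\{|q|\le r\}$. Suppose that on this ball, for some $\beta'\ge1$ and $\varepsilon'\ge0$,*

$$0\le\mathcal D(q)\le\tfrac{\Lambda'}2|q|^2,\qquad \mathcal D(tq)\le\beta't^2(\mathcal D(q)+\varepsilon')\quad(|t|\le1/\beta').$$

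*Let $2^M\delta\ge\Lambda'r^2/2$ and $\eta'=1/(c^2M^2\beta')$. With $O(M^2)$ operations and evaluations of $\mathcal D$ and $\nabla\mathcal D$, one finds a model $S$ whose gradient is $c^2M^3\Lambda'$-Lipschitz and which satisfies, for $|q|\le r$,*

$$\mathcal D(q)\le S(q)+\delta,\qquad S(\eta'q)\le\eta'\big(\mathcal D(q)+\varepsilon'\big)+\delta.\tag{3.1}$$

*Proof.* Let $t_i=2^i\delta$ and $I=\{i\ge0:t_i<\Lambda'r^2/2\}\subset\{0,\dots,M-1\}$. For $i\in I$, let $g_i$ be the gauge of

$$\mathcal K_i=\{q:|q|\le r,\ \mathcal D(q)\le t_i,\ \mathcal D(-q)\le t_i\}.$$

This set contains the ball of radius $(2t_i/\Lambda')^{1/2}\ge2^{-M/2}r$. The gradient of a violated constraint separates a point from it. Compute $A_i$ by Lemma 3.1 and put

$$S(q)=\sum_{i\in I}2t_iX(A_iq).$$

Since $\|A_i\|^2\le c^2\Lambda'/(2t_i)$, each term has a $c^2M^2\Lambda'$-Lipschitz gradient.

The first inequality in (3.1) is clear if $\mathcal D(q)\le\delta$. Otherwise, take $i\in I$ with $t_i<\mathcal D(q)\le2t_i$. Then $|A_iq|\ge g_i(q)>1$, so $S(q)\ge2t_i\ge\mathcal D(q)$.

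For the second inequality, let $Y=\mathcal D(q)+\varepsilon'$. By hypothesis, $tq\in\mathcal K_i$ whenever $0\le t\le1/\beta'$ and $\beta't^2Y\le t_i$. Hence $g_i(q)\le\max\{\beta',(\beta'Y/t_i)^{1/2}\}$. Since $c\eta'\beta'\le1/4$,

$$X(\eta'A_iq)\le4^{-M}+\tfrac M2c^2\eta'^2\beta'Y/t_i .$$

Multiplying by $2t_i$ and summing gives $S(\eta'q)\le2^{1-M}\delta+c^2M^2\beta'\eta'^2Y\le\delta+\eta'Y$. ∎

The size of $S$ and its balance constant do not depend on the complexity of $\mathcal D$. We can therefore apply the lemma again to any sum of linearization errors of models, taken at arbitrary base points.

### 3.2. The algorithm

Let $M$ be the least positive even integer with

$$2^M\ge c^2M^2\beta n^4(1+|\Omega|)\Lambda\varrho^2/\varepsilon.\tag{3.2}$$

Then $N+1\le M=O(\log(2n\beta\Lambda\varrho^2/\varepsilon))$. Define

$$\eta=\frac1{c^2M^2\beta},\qquad \eta_0=\frac1{c^2M^2\beta_0},\qquad \Theta=c^2M^3,\qquad \delta=\frac{\eta\varepsilon}{n^3}.$$

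For an integer $p\ge1$, set

$$\tau=(\Theta2^{\gamma p})^{-1/2},\qquad K=\lceil6/\tau\rceil,\qquad J=\Big\lceil\frac8{\eta_0}\ln\frac{36}{\tau^2}\Big\rceil .$$

Choose the least $p$ for which

$$KJ\le2^{dp}.\tag{3.3}$$

Since $KJ\le CM^{11/2}2^{\gamma p/2}(p+\log M)$ and $\gamma<2d$, such a $p$ exists, and

$$2^p\le CM^{12/(2d-\gamma)}.\tag{3.4}$$

Depth $j$ of the recursion uses level $\ell=N-jp$ and the constants

$$\Lambda_j=C_1\Lambda\Theta^{j+1},\qquad \mu_j=2C_1C_2\Lambda\Theta^j2^{-\gamma(N-jp)}.$$

Note that $\mu_j=\tau^2\mu_{j+1}$. For $\ell\ge0$, a *problem of depth $j$* is the minimization of

$$\psi(w)=\langle g,w\rangle+\sum_{T\in\mathcal T_\ell}S_T(Ew|_T)+\frac{\mu_j}2\|w\|^2\tag{3.5}$$

over a box $B'=(B-y)\cap Z^\ell$ with $y\in B$. Here each $S_T$ is a model whose gradient is $\Lambda_j$-Lipschitz in $\|\cdot\|_T$. We have $0\in B'\subset2B$, $\psi(0)=0$ and $\nabla\psi(0)=g$. The vector $g$ will always be a restricted fine gradient, so these problems are first-order coherent in the sense of [14, 21].

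The first procedure takes one step on a proximal objective

$$\Phi=\psi+\tfrac12(\mu_{j+1}-\mu_j)\|\cdot-\bar y\|^2,\qquad \bar y\in Z^\ell .$$

Write $e=e^c+e^f$ for the orthogonal splitting of $e\in Z^\ell$ with $e^c\in Z^{\ell-p}$.

**ALGORITHM 1.** *Two-grid step* $w^+=TG(j,\Phi,w)$.

- **Step 1.** Compute $G=\nabla\Phi(w)$.
- **Step 2 (direct search direction).** Let $e^f$ minimize $\langle G,e^f\rangle+\frac12\mu_{j+1}\|e^f\|^2$ subject to $w+e^f\in B'$. This is a clipped gradient step.
- **Step 3 (recursive search direction).** If $\ell<p$, set $e^c=0$. Otherwise, for each $T'\in\mathcal T_{\ell-p}$, apply Lemma 3.2 to
$$\mathcal D_{T'}(q)=\sum_{T\in\mathcal T_\ell,\ T\subset T'}\Delta_{S_T}(Ew|_T;q)$$
with the norm $\|\cdot\|_{T'}$ and $(r,\Lambda',\beta',\varepsilon')=(r_{T'},\Lambda_j,\beta_0,0)$. The resulting models, the vector $G^c$ and the box $(B'-w)\cap Z^{\ell-p}$ define a problem $\psi^c$ of depth $j+1$. Set $e^c=MG(j+1,\psi^c)$.
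- **Step 4.** Return $w^+=w+\frac12(e^c+e^f)$.

**ALGORITHM 2.** *Multigrid cycle* $w=MG(j,\psi)$.

- **Step 1.** Set $w_{-1}=w_0=0$.
- **Step 2.** For $t=0,\dots,K-1$, set
$$y_t=w_t+\frac{1-\tau}{1+\tau}(w_t-w_{t-1}),\qquad \Phi_t=\psi+\frac{\mu_{j+1}-\mu_j}2\|\cdot-y_t\|^2,$$
and obtain $w_{t+1}$ from $w_t$ by $J$ applications of $TG(j,\Phi_t,\cdot)$.
- **Step 3.** Return $w_K$.

The outer iteration minimizes $\mathcal G(z)=f(Ez)+\frac12\eta\mu_0\|z\|^2$ over $B$.

**ALGORITHM 3.** *Multigrid method.*

- **Step 1.** Set $z=0$.
- **Step 2.** Repeat $\lceil2M/\eta\rceil$ times:
  - **2.1.** For each $T\in\mathcal T_N$, apply Lemma 3.2 to $\mathcal D_T=\Delta_{\varphi_T}(Ez|_T;\cdot)$ with the norm $\|\cdot\|_T$ and $(r,\Lambda',\beta',\varepsilon')=(r_T,C_1\Lambda,\beta,\varepsilon|T|)$.
  - **2.2.** Form the problem $\psi$ of depth $0$ with these models, the vector $\nabla\mathcal G(z)$ and the box $B-z$. Replace $z$ by $z+MG(0,\psi)$.
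- **Step 3.** Return $u_N=Ez$.

All iterates are feasible, because the boxes are convex and are products over the levels.

We check that Lemma 3.2 applies in both places where it is used. In Algorithm 3, (2.1) and (2.4) give $|DEz|\le\varrho$ and $|Dq|\le\varrho$ on $T$ when $\|q\|_T\le r_T$. The hypotheses on $\mathcal D_T$ then follow by integrating Assumption 2.3. In Algorithm 1 they follow from the balance of models and the identity $\sum_{T\subset T'}\|q\|_T^2=\|q\|_{T'}^2$.

Finally, $\Theta\le J\le2^{dp}$, and a compression at depth $j$ occurs only if $(j+1)p\le N$. Thus $\Lambda'\le C_1n\Lambda$ in every call, and (3.2) gives $\Lambda'r^2\le n\Lambda\varrho^2|\Omega|\le2^M\delta$.

**REMARK 3.3.** The fixed step lengths in Algorithms 1 and 3 can be replaced by any feasible line search that produces no larger an objective value. The convergence proofs use only these values.

## 4. Convergence Analysis

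### 4.1. The regularized problems

We begin with one two-grid step. Write $\operatorname{gap}_\Phi(w)=\Phi(w)-\min_{B'}\Phi$, and similarly for the other objectives.

**LEMMA 4.1.** *If $\ell\ge p$, suppose that the recursive call in Algorithm 1 returns $\psi^c(e^c)\le\frac12\min\psi^c+\omega$ with $\omega\ge0$, and put $\bar\omega=\omega+n\delta$. If $\ell<p$, put $\bar\omega=0$. Then*

$$\operatorname{gap}_\Phi(w^+)\le(1-\eta_0/8)\operatorname{gap}_\Phi(w)+\bar\omega .$$

*Proof.* Let $\mu'=\mu_{j+1}$ and $\mathcal D(e)=\sum_{T\in\mathcal T_\ell}\Delta_{S_T}(Ew|_T;Ee|_T)$. On $B'-w$ define

$$\begin{aligned}\Psi(e)&=\Phi(w+e)-\Phi(w)=\langle G,e\rangle+\mathcal D(e)+\tfrac{\mu'}2\|e\|^2,\\ \tilde\Psi(e)&=\langle G,e\rangle+\mathcal S(e^c)+\tfrac{\mu'}2\|e\|^2,\end{aligned}$$

where $\mathcal S(e^c)=\sum_{T'}S_{T'}(Ee^c|_{T'})$. By part 2 of Lemma 2.1,

$$\mathcal D(\pm e^f)\le\tfrac12\Lambda_jC_22^{-\gamma(\ell-p)}\|e^f\|^2=\tfrac{\mu'}4\|e^f\|^2.\tag{4.1}$$

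Assume first that $\ell\ge p$. We have $\mathcal D(e^c)=\sum_{T'}\mathcal D_{T'}(Ee^c|_{T'})$, and (2.4) allows us to use (3.1) for $e^c$ and $e^c/2$. Convexity gives $\mathcal D(e/2)\le\frac12\mathcal D(e^c)+\frac12\mathcal D(e^f)$. Together with (4.1) and the first inequality of (3.1), this yields

$$\Psi(e/2)\le\tfrac12\big(\tilde\Psi(e)+n\delta\big).\tag{4.2}$$

Convexity also gives $\mathcal D(e^c/2)\le\frac12\mathcal D(e)+\frac12\mathcal D(-e^f)$. By the second inequality of (3.1),

$$\mathcal S(\eta_0e^c/2)\le\tfrac{\eta_0}2\big(\mathcal D(e)+\tfrac{\mu'}4\|e\|^2\big)+n\delta .$$

Since $\eta_0\le1$, it follows that $\tilde\Psi(\eta_0e/2)\le\frac{\eta_0}2\Psi(e)+n\delta$. Taking for $e$ the minimizer of $\Psi$, we obtain

$$\min\tilde\Psi\le-\tfrac{\eta_0}2\operatorname{gap}_\Phi(w)+n\delta.\tag{4.3}$$

The function $\tilde\Psi$ is the sum of $\psi^c(e^c)$ and the function minimized exactly in Step 2, whose minimum is nonpositive. Hence the computed direction satisfies $\tilde\Psi(e)\le\frac12\min\tilde\Psi+\omega$. Inserting this and (4.3) into (4.2) proves the claim.

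If $\ell<p$, then $e^c=0$, and the same argument holds with $\mathcal S$, $n\delta$ and $\omega$ replaced by zero. ∎

The next lemma is a form of the standard estimate for inexact accelerated proximal steps [11, 12]. Let $w^*$ minimize $\psi$ over $B'$, and define

$$v_t=w_{t-1}+\frac{w_t-w_{t-1}}\tau,\qquad P_t=\operatorname{gap}_\psi(w_t)+\frac{\mu_j}2\|v_t-w^*\|^2 .$$

**LEMMA 4.2.** *The iterates of Algorithm 2 satisfy $P_0\le2\operatorname{gap}_\psi(0)$, $\operatorname{gap}_{\Phi_t}(w_t)\le3P_t$, and*

$$P_{t+1}\le(1-\tau/2)P_t+\frac3\tau\operatorname{gap}_{\Phi_t}(w_{t+1}).$$

*Proof.* Write $\mu=\mu_j$ and $\mu'=\mu/\tau^2$, and note that $y_t=(w_t+\tau v_t)/(1+\tau)$. Strong convexity gives $\frac\mu2\|w-w^*\|^2\le\operatorname{gap}_\psi(w)$ on $B'$. This proves the first claim. Since $\min\Phi_t\ge\psi(w^*)$ and $\|w_t-y_t\|\le\tau\|w_t-v_t\|$, it also gives

$$\operatorname{gap}_{\Phi_t}(w_t)\le\operatorname{gap}_\psi(w_t)+\mu\|w_t-w^*\|^2+\mu\|v_t-w^*\|^2\le3P_t .$$

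Let $\hat w$ minimize $\Phi_t$ over $B'$, and let $\epsilon_t=\operatorname{gap}_{\Phi_t}(w_{t+1})$. For $w\in B'$ we have $\frac{\mu'}2\|w-\hat w\|^2\le\operatorname{gap}_{\Phi_t}(w)$ and

$$\|w-\hat w\|^2\ge(1-\tfrac\tau2)\|w-w_{t+1}\|^2-(\tfrac2\tau-1)\|w_{t+1}-\hat w\|^2 .$$

Consequently,

$$\psi(w_{t+1})+(1-\tfrac\tau2)\tfrac{\mu'}2\|w-w_{t+1}\|^2\le\Phi_t(w)+2\epsilon_t/\tau.\tag{4.4}$$

Take $w=(1-\tau)w_t+\tau w^*$. Then $w-w_{t+1}=\tau(w^*-v_{t+1})$ and $w-y_t=\tau\big(w^*-\frac{v_t+\tau w_t}{1+\tau}\big)$. By convexity of the squared norm and strong convexity of $\psi$,

$$\begin{aligned}\tfrac{\mu'-\mu}2\|w-y_t\|^2&\le\tfrac\mu2(1-\tau)\big(\|w^*-v_t\|^2+\tau\|w^*-w_t\|^2\big),\\ \operatorname{gap}_\psi(w)&\le(1-\tau)\operatorname{gap}_\psi(w_t)-\tfrac\mu2\tau(1-\tau)\|w^*-w_t\|^2 .\end{aligned}$$

Adding these gives $\Phi_t(w)-\psi(w^*)\le(1-\tau)P_t$. Now (4.4) yields $(1-\frac\tau2)P_{t+1}\le(1-\tau)P_t+2\epsilon_t/\tau$. The last claim follows because $\tau\le1/2$. ∎

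**THEOREM 4.3.** *For a problem of depth $j$ on level $\ell=N-jp\ge0$, Algorithm 2 returns $w\in B'$ with*

$$\psi(w)\le\tfrac12\min_{B'}\psi+(4^{d\ell}-1)n\delta .$$

*A call of depth $0$ takes $O(2^{dp}M^5n)$ operations.*

*Proof.* We use induction from the deepest call. Lemma 4.1 applies with $\bar\omega=0$ if $\ell<p$, and with $\bar\omega=4^{d(\ell-p)}n\delta$ otherwise. By the choice of $J$ and Lemma 4.2,

$$\operatorname{gap}_{\Phi_t}(w_{t+1})\le\frac{\tau^2}{12}P_t+\frac{8\bar\omega}{\eta_0},\qquad\text{so that}\qquad P_{t+1}\le\Big(1-\frac\tau4\Big)P_t+\frac{24\bar\omega}{\eta_0\tau}.$$

Since $K\ge6/\tau$ and $2\exp(-3/2)<1/2$,

$$\operatorname{gap}_\psi(w_K)\le\tfrac12\operatorname{gap}_\psi(0)+\frac{96\,\bar\omega}{\eta_0\tau^2}.$$

By (3.3), $96/(\eta_0\tau^2)\le JK^2/3\le4^{dp}/3$. The last term is therefore zero if $\ell<p$, and at most $4^{d\ell}n\delta/3\le(4^{d\ell}-1)n\delta$ otherwise. As $\psi(0)=0$, the estimate follows.

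Let $n_\ell=\#\mathcal T_\ell$. In a two-grid step on level $\ell$, successive prolongations compute $Ew$ in $O(n_\ell)$ operations. Evaluating the models and restricting gives $G$ in $O(M^2n_\ell)$ operations. The compressions evaluate each level $\ell$ model $O(M^2)$ times. Apart from its recursive call, the step thus costs $O(M^4n_\ell)$.

At depth $j$ there are $(KJ)^{j+1}\le2^{dp(j+1)}$ such steps, and $n_\ell=2^{-djp}n$. There are at most $N+1\le M$ depths. ∎

### 4.2. Problems without uniform convexity

We can now prove the main result.

**THEOREM 4.4.** *Fix $\gamma\in(0,2d)$ and suppose that Assumption 2.3 holds. Algorithm 3 takes at most*

$$C\beta\,n\,\log^a\!\big(2n\beta\Lambda\varrho^2/\varepsilon\big),\qquad a=8+\frac{12d}{2d-\gamma},$$

*operations. Its output $u_N\in V_N$ satisfies*

$$f(u_N)\le f(Q_Nv)+C\,\frac\Lambda\beta\,h^{2s}\|v\|_{H^{1+s}}^2+C\varepsilon\tag{4.5}$$

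*for every $s\in[0,k]$ with $2s<\gamma$ and every $v\in U\cap H^{1+s}$ with $\|v\|_{W^{1,\infty}}\le R$. The constants do not depend on $L$.*

*Proof.* Consider one outer iteration at $z$, and let $z^*$ minimize $\mathcal G$ over $B$. For $e\in B-z$,

$$\mathcal G(z+e)-\mathcal G(z)=\langle\nabla\mathcal G(z),e\rangle+\sum_T\mathcal D_T(Ee|_T)+\frac{\eta\mu_0}2\|e\|^2 .$$

The two inequalities in (3.1) give

$$\mathcal G(z+e)-\mathcal G(z)\le\psi(e)+n\delta,\qquad \psi\big(\eta(z^*-z)\big)\le-\eta\operatorname{gap}_{\mathcal G}(z)+\eta\varepsilon|\Omega|+n\delta .$$

Apply Theorem 4.3, using $4^{dN}\le n^2$ and $n^3\delta=\eta\varepsilon$. The next iterate satisfies

$$\operatorname{gap}_{\mathcal G}(z^+)\le(1-\tfrac\eta2)\operatorname{gap}_{\mathcal G}(z)+\tfrac\eta2(|\Omega|+3)\varepsilon .$$

By convexity, (2.4) and Assumption 2.3, $\operatorname{gap}_{\mathcal G}(0)\le f(0)-f(Ez^*)\le\Lambda\varrho^2$. This is at most $2^M\varepsilon$ by (3.2). After $\lceil2M/\eta\rceil$ iterations the gap is therefore at most $(|\Omega|+4)\varepsilon$.

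The vector $z^v$ of Lemma 2.1 belongs to $B$. Hence

$$f(u_N)\le\mathcal G(z^v)+C\varepsilon=f(Q_Nv)+\tfrac12\eta\mu_0\|z^v\|^2+C\varepsilon .$$

Since $\eta\mu_0\le C\Lambda h^\gamma/\beta$, this proves (4.5).

There are $O(\beta M^3)$ outer iterations, each of cost $O(2^{dp}M^5n)$. The operation count follows from (3.4). ∎

**COROLLARY 4.5.** *Suppose that $L(x,\cdot)$ is convex, that $L(\cdot,0)$ and $\nabla_\xi L(\cdot,0)$ are integrable, and that the element functions are exact integrals. Let $F$ have a minimizer $u\in W^{1,\infty}\cap H^{1+s}$, where $0<s\le k$ and $s<d$. Given $R\ge\max(1,\|u\|_{W^{1,\infty}})$ and bounds for the data below, Algorithm 3 with $\gamma=s+d$ returns $u_N$ with*

$$F(u_N)-F(u)\le Ch^{2s}\big(1+\|u\|_{H^{1+s}}^2\big)$$

*at the following cost. The constants may now depend on $R$ and on those bounds.*

*(i) The cost is $n(\log n)^{O(1)}$ if $L$ is a finite sum of terms of these kinds:*

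- *$|A(x)\xi+b(x)|^r$ with $r\ge2$, where $A$ and $b$ are bounded and measurable;*
- *$W(A(x)\xi+b(x))$ with such $A$ and $b$, where $W$ is strongly convex with Lipschitz gradient;*
- *functions, convex in $\xi$ and measurable in $x$, whose $\xi$-derivatives of each order $r\ge2$ are bounded by $r!\,C_*^r$ uniformly in $(x,\xi)$.*

*(ii) The cost is $n^{1+2s/(d(r-1))}(\log n)^{O(1)}$ if $L(x,\cdot)$ is $C^r$ and its derivatives of orders $2$ and $r$ are uniformly bounded. If this holds for every $r$, the cost is $O(n^{1+\sigma})$ for each $\sigma>0$.*

*Proof.* Take $\varepsilon\asymp h^{2s}$. Since $\varrho=O(\log n)$, a polylogarithmic $\Lambda$ is admissible in both cases.

In (i), terms of the first kind are $(64r^2,0,\infty)$-balanced by Lemma 2.4. Terms of the second kind are balanced with $\beta$ equal to the condition number of $W$. For the third kind, apply Lemma 2.5 with $t_0=\min\{1,1/(2C_*\varrho)\}$ and $r=O(\log n)$. This gives $\beta=O(\log^5n)$.

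In (ii), Lemma 2.5 gives $\beta\le C(\varrho^r/\varepsilon)^{1/(r-1)}$.

In either case, replace $\beta$ by $\max\{\beta,\Lambda\}$ and use (4.5) with $v=u$. It remains to estimate $F(Q_Nu)-F(u)$. Both functions are bounded by $CR$ in $W^{1,\infty}$, and the first variation of $F$ at $u$ in the direction $Q_Nu-u$ vanishes. Hence, by (2.3),

$$F(Q_Nu)-F(u)\le C\|Q_Nu-u\|_\Omega^2\le Ch^{2s}\|u\|^2_{H^{1+s}}.\qquad∎$$

The matrices $A(x)$ may have any rank and may vary arbitrarily from point to point. Thus (i) contains every symmetric positive semidefinite second-order system in variational form with bounded measurable coefficients. It also contains the $r$-Laplacian for $r\ge2$, with arbitrary bounded anisotropic weights.

The minimal surface integrand $\sqrt{1+|\nabla u|^2}$, which is tested in [21], is of the third kind. Along a line it has the form $\sqrt{b^2+t^2}$ with $b\ge1$. Its second derivative $b^2(b^2+t^2)^{-3/2}$ is analytic and bounded by $2$ for $|\operatorname{Im}t|\le1/2$, so Cauchy's estimates apply.

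## 5. Limits of the Method

### 5.1. Unbalanced integrands

Balance cannot simply be dropped from Lemma 3.2. For $n'\ge2$ and $\theta_i=2\pi i/n'$, put

$$a_i=(\cos\theta_i,\sin\theta_i,-\cos(\pi/n')),\qquad q_i=(\cos\theta_i,\sin\theta_i,1).$$

For $I\subset\{1,\dots,n'\}$, the function $\mathcal D_I(q)=\sum_{i\in I}\max(a_i\cdot q,0)^2$ is convex and has a Lipschitz gradient. We have $a_i\cdot q_i\ge2/n'^2$, and $a_i\cdot q_j<0$ for $i\ne j$.

Let $S$ be any function satisfying (3.1) for $\mathcal D_I$, with $r=2$, $\varepsilon'=0$ and $\delta<2\eta'^2/n'^4$. Then $S(\eta'q_j)\le\delta$ if $j\notin I$, and $S(\eta'q_j)>\delta$ if $j\in I$. Thus $S$ determines $I$. Some of these models need $n'$ bits to describe, although the tolerance is only polynomially small in $\eta'/n'$.

### 5.2. Orders beyond $d$

Call a matrix $A$ a *stencil matrix* if its rows and columns are indexed by a cubic grid in $\mathbb Z^d$ and $A_{ji}=0$ for $|i-j|_\infty>1$. Suppose that it has order $n_A$, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. The standard bound for conjugate gradients on the normal equations is $O(n_A\kappa)$ operations to halve the residual.

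**PROPOSITION 5.1.** *Let $d<s\le k$, $\Omega=(0,1)^d$ and $m=d\,5^d$, and use the Kuhn triangulations of dyadic grids. Consider convex quadratic integrands with coefficients constant on each finest cell. Suppose that, for all such integrands satisfying Assumption 2.3 with $\beta=1$, some algorithm achieves (4.5) for this $s$ in $Cn\log^{a'}(2n\Lambda\varrho^2/\varepsilon)$ operations, with $a'$ fixed. Then the residual of every stencil system $Ay=b$ can be halved in*

$$Cn_A\,\kappa^{d/s}\log^{a'}(2n_A\kappa)$$

*operations.*

*Proof.* Normalize $|b|=1$. Identify the indices $j$ with adjacent dyadic cubes $\Omega_j$ of side $H\asymp n_A^{-1/d}$ and center $x_j$, lying at least two cubes away from $\partial\Omega$. Let $\Omega_j'$ be the concentric cube of side $3H$.

Introduce one field $u^{[j]}:\Omega\to\mathbb R^d$ for each residue class $[j]\in(\mathbb Z/5\mathbb Z)^d$, and write $\lambda^{[j]}=\frac1d\operatorname{div}u^{[j]}$. Define

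$$F(u)=\sum_j\int_{\Omega_j'}\big|\nabla u^{[j]}-\lambda^{[j]}I\big|^2+\sum_j\int_{\Omega_j}\Big(\sum_iA_{ji}\lambda^{[i]}-b_j\Big)^2 .$$

This is an admissible quadratic functional with $\Lambda\le C$.

Let $y=A^{-1}b$. Let $\phi$ be a smooth cutoff equal to one on $[-\frac32,\frac32]^d$ and supported in $(-\frac52,\frac52)^d$. Put

$$v^{[j]}(x)=\sum_{i\in[j]}y_i\,(x-x_i)\,\phi\big((x-x_i)/H\big).$$

The supports within one class are disjoint. Thus $F(v)=0$ and $\|v\|_{W^{1,\infty}}\le C\kappa$. Scaling and interpolation give $\|v\|^2_{H^{1+s}}\le CH^{d-2s}\kappa^2$. For $h\le H$ and $R=C\kappa$, the assumed algorithm and (2.3) give

$$F(u_N)\le CH^d\kappa^2(h/H)^{2s}+C\varepsilon.\tag{5.1}$$

We now recover a vector from $u_N$. For any field $w$, let $\lambda=\frac1d\operatorname{div}w$ and $\Gamma=\nabla w-\lambda I$. For $\alpha\ne\alpha'$ we have

$$\partial_{\alpha'}\lambda=\partial_\alpha\Gamma_{\alpha\alpha'}-\partial_{\alpha'}\Gamma_{\alpha\alpha}.$$

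Nečas's inequality on a fixed cube states that $\|\lambda-\bar\lambda\|_{L^2}\le C\|\nabla\lambda\|_{H^{-1}}$, where $\bar\lambda$ is the mean [7, Chapter I]. After scaling, it gives $\|\lambda-\bar\lambda\|_{L^2(\Omega_j')}\le C\|\Gamma\|_{L^2(\Omega_j')}$.

Let $\hat y_j$ be the mean over $\Omega'_j$ of the function $\lambda^{[j]}$ belonging to $u_N$. Since $\Omega_j\subset\Omega_i'$ whenever $A_{ji}\ne0$, we obtain $H^d|A\hat y-b|^2\le CF(u_N)$.

In (5.1), take $\varepsilon$ to be a small multiple of $H^d$ and $h$ a small multiple of $H\kappa^{-1/s}$. Then $|A\hat y-b|\le1/2$ and $n\le Cn_A\kappa^{d/s}$. ∎

Proposition 5.1 is a reduction and not an unconditional lower bound. It shows that passing $s=d$, even for linear systems of equations, would require a general stencil solver whose dependence on the condition number is polynomially better than that of conjugate gradients.

## 6. Discussion

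For the integrands of Corollary 4.5(i) and Lipschitz minimizers in $H^{1+s}$, $s<d$, the a priori finite element accuracy can be reached at nearly linear cost with no ellipticity and no randomization. The regularization controls the fine levels in place of a smoothing property. The models of Lemma 3.2 take the place of an approximation property for the coarse levels.

The result is asymptotic and assumes exact real arithmetic. The logarithmic exponent is large, and we make no claim of practical efficiency. The guarantee concerns the energy and the a priori rate. It does not assert closeness to a particular discrete minimizer, which need not be unique. We leave open whether the logarithmic factors can be removed, and whether the range $s<d$ can be reached for all convex integrands with Lipschitz gradient. By section 5.1, the latter would need something other than small coarse models satisfying (3.1).
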